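# Sliced Mutual Information Under a Nonlinear Margin: The Hard-Margin Exponent in K ≥ 2 Dimensions Is K − 6/7

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much sliced mutual information (SMI) a margin guarantees when the decision boundary is arbitrary. Wongso, Ghosh and Motani (2023) bounded the SMI between features and labels in terms of margin and intrinsic dimensionality, for classes enclosed by two balls. We remove the assumption on shape. Let the labels be binary and balanced, and let the features lie in a unit ball of dimension $K\ge2$. Suppose the classes are a distance $\gamma\le1$ apart once a fraction $\epsilon\le1/4$ of each is discarded. We prove that the least possible SMI is

$$\frac{\gamma^K}{\epsilon+\gamma^{6/7}},$$

up to constants depending on $K$ and at most one factor of $\log(2/\gamma)$. In particular, the optimal exponent for a hard margin is $K-6/7$. The hard-margin examples are chains of striped fans, each hiding the labels of the previous one from almost all projections. The matching lower bound combines an iterated choice of test functions with Kakeya-type estimates.

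## 1 INTRODUCTION

Sliced mutual information (Goldfeld and Greenewald, 2021) measures what a random one-dimensional projection of the features reveals about a label. Wongso et al. (2023) used it to follow memorization and generalization across the layers of deep neural networks (DNNs). Their theoretical argument is that SMI, unlike mutual information (MI), responds to the margin and to the intrinsic dimensionality (ID) of the features. We ask how far that argument extends.

**On the margin.** Their Corollary 2.1 assumes that each class lies mostly in its own ball. For fixed radii and ID $K$, their lower bound scales as the gap between the balls raised to the power $(K-1)/2$. The assumption makes the classes essentially linearly separable, which is reasonable near the output of a network. At an earlier layer, confident classification by the remaining layers guarantees only that the classes are some distance $\gamma$ apart. We find the best bound available from this distance and the ID alone.

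**On hard and soft margins.** A projection is uninformative wherever the two classes overlap evenly. A small, concentrated mass can therefore drown out the signal from a much larger region, provided that it gives little signal itself. A soft margin supplies such a mass for free, through its outliers. Under a hard margin, this mass is also cleanly labelled, so it has to be hidden in turn. The exponent $K-6/7$ records how efficiently this can be repeated.

**Related work.** The two-ball bound originates in Wongso et al. (2022) and was extended to soft margins and ID in Wongso et al. (2023). Semenenko et al. (2025) study saturation of SMI and its decay with dimension.

The closest techniques come from comparisons of Wasserstein distances with their sliced variants (Bobkov and Götze, 2024; Carlier et al., 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026). In our setting, Lemma 3.4 of Zighem (2026) and Pinsker's inequality give a lower bound of order $\gamma^{K+2}$. The Plancherel argument of Remark 3.5 there, run with total variation, gives $\gamma^K$. In the other direction, the moment-matched parallel discs of Carlier et al. (2025) adapt to give SMI of order at most $\gamma^{K-1}$. These methods leave the hard-margin exponent anywhere in $[K-1,K]$.

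Zighem (2026, Section 4.1) also uses a fan of oscillations with a Cauchy mass at its apex. Our soft-margin example is a version of that construction. The Cauchy mass is shared by the two distributions, so it is not available under a hard margin. Our lower bound uses filtered back-projection (Natterer, 1986) and the $L^2$ method of Córdoba (1977).

**Contributions.** For balanced binary labels and features in a unit ball of dimension $K\ge2$, we prove the following, with constants depending only on $K$.

1. A hard margin $\gamma$ forces SMI of order at least $\gamma^{K-6/7}/\log(2/\gamma)$, with no regularity assumption on the distribution or the boundary.
2. There are distributions with hard margin $\gamma$ and SMI $O(\gamma^{K-6/7})$. Both ends of the range $[K-1,K]$ are thus improved, and the exponents meet.
3. For every outlier fraction $\epsilon\le1/4$, the bounds match up to one logarithm. The change from hard to soft behaviour occurs near $\epsilon=\gamma^{6/7}$.

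## 2 SMI FOR BINARY LABELS

**Overview.** This section fixes notation and replaces SMI by an equivalent quadratic quantity.

**Preliminaries.** Throughout, $Y$ is uniform on $\{0,1\}$, $S=2Y-1$, and information is in bits. We write $\sigma$ for the uniform probability measure on the unit sphere. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $K$.

**Definition 1.** *The SMI between $X\in\mathbb R^d$ and $Y$, and its quadratic version, are*

$$SI(X;Y)=\int I(\theta\cdot X;Y)\,d\sigma(\theta),\qquad \Delta(X;Y)=\int\mathbb E\big[\mathbb E[S\mid\theta\cdot X]^2\big]\,d\sigma(\theta).$$

One minus the entropy of a sign with mean $m$ equals $\frac1{\ln2}\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}$. This lies between $m^2/2$ and $m^2$, so

$$\tfrac12\Delta(X;Y)\le SI(X;Y)\le\Delta(X;Y).\tag{1}$$

SMI is invariant under translations and dilations of $X$. If $X$ lies in a $K$-dimensional affine subspace, SMI is also unchanged when computed in orthonormal coordinates on that subspace (Wongso et al., 2023, Theorem 2). All proofs may therefore take $d=K$.

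## 3 SHARP CONNECTION TO MARGIN AND ID

**Overview.** We define the separation condition, state the lower bound, and then state the matching examples. Full proofs are in the supplementary material.

### 3.1 SMI and Nonlinear Margin

**Definition 2. (Nonlinear soft-margin separation)** *The pair $(X,Y)$ is $(K,\gamma,\epsilon)$-separated if $X$ lies in a ball of radius $1$ within a $K$-dimensional affine subspace, and there are closed sets $\mathcal C_0,\mathcal C_1$ at distance at least $\gamma$ such that*

$$P(X\in\mathcal C_i\mid Y=i)\ge1-\epsilon,\qquad i=0,1.$$

*The margin is hard if $\epsilon=0$.*

**Theorem 1. (Lower bound for arbitrary boundaries)** *Let $K\ge2$, $0<\gamma\le1$ and $0\le\epsilon\le1/4$. Every $(K,\gamma,\epsilon)$-separated pair satisfies*

$$SI(X;Y)\ \ge\ c_K\,\frac{\gamma^K}{\epsilon+\gamma^{6/7}\log(2/\gamma)},\tag{2}$$

*where $c_K>0$ depends only on $K$.*

The proof, in Appendix A, writes the label as an average of functions of projections. If SMI is small, these functions must have a large second moment. This identifies a region carrying unexpectedly much probability. We then test the labels in that region and repeat. When SMI is below the bound (2), the iteration eventually demands more probability than exists.

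**Corollary 1.1. (Any layer of a DNN)** *Let the features $T$ of a layer lie in a ball of radius $R$ within a $K$-dimensional affine subspace, $K\ge2$. Suppose the remaining layers compute a $\Lambda$-Lipschitz logit $\widehat y$, and that for some $m>0$ and $\epsilon\le1/4$,*

$$P(S\,\widehat y(T)\ge m\mid Y=i)\ge1-\epsilon,\qquad i=0,1.$$

*Then $SI(T;Y)$ satisfies (2) with $\gamma=\min\{1,\,2m/(\Lambda R)\}$.*

The ratio $m/(\Lambda R)$ is a Lipschitz-normalized margin, of the kind used in the generalization bounds of Bartlett et al. (2017).

### 3.2 Sharpness of the Bound

**Theorem 2. (Matching examples)** *Let $K\ge2$, $0<\gamma\le1$ and $0\le\epsilon\le1/4$. There is a $(K,\gamma,\epsilon)$-separated pair with*

$$SI(X;Y)\ \le\ C_K\,\frac{\gamma^K}{\epsilon+\gamma^{6/7}},\tag{3}$$

*where $C_K$ depends only on $K$.*

The bounds (2) and (3) agree up to constants when $\epsilon\ge\gamma^{6/7}\log(2/\gamma)$, and up to one logarithm otherwise.

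**Remark 1. (Where the exponent comes from)** The construction in Appendix B uses *fans*. A fan consists of about $n$ stripes of width about $\gamma$, each with one label, all pointing at a common apex. Its labels are visible mainly along hyperplanes passing close to that apex. Each fan also has a *hub*, a section of relative length $1/n$ where its density is raised.

We place the apex of a fan with parameter $n$ inside the hub of a fan with parameter $\sqrt n$, and repeat. Each fan is hidden by the next hub, and each hub by the rest of its own fan.

Give a fan unnormalized mass $n^u$ and its hub mass $n^{-v}$. In units of $\gamma^{K-1}$, the hub then contributes at most about $n^{1-u-2v}$ to the information, and the fan at most about $n^{2u+v/2-1/2}$. Both stay bounded when

$$u+2v\ge1,\qquad 4u+v\le1.$$

The best choice is $u=1/7$, $v=3/7$. Starting from $n\asymp1/\gamma$ and normalizing the mass gives $\gamma^{K-1+1/7}$.

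**Remark 2. (Bounded densities)** If $X$ also has density at most $\rho$ on its subspace, the first step of our proof, which is just Plancherel's theorem, gives $SI(X;Y)\gtrsim\gamma^{K-1}/\rho$ (Appendix A.5). Exponents above $K-1$ therefore require the features to concentrate.

## 4 REFLECTIONS

**Summary of Contributions:** Margin and ID control SMI without the two-ball assumption. The optimal exponent is $K-6/7$ for a hard margin and $K$ for a fixed outlier fraction in $(0,1/4]$. This quantifies how much is lost in passing from the geometry of Wongso et al. (2023) to arbitrary boundaries.

**SMI and Label Noise:** Flipping each label independently with probability $r$ multiplies $\Delta$ by exactly $(1-2r)^2$. For fixed features and fixed $r<1/2$, symmetric noise thus changes SMI by only a constant factor. In contrast, a fixed fraction of well-placed outliers changes the worst-case exponent.

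**SMI and the Cramér–Wold Theorem:** Here SMI equals the sliced Jensen–Shannon divergence between the two classes. Theorems 1 and 2 therefore give the optimal exponent for how similar, in this divergence, the projections of two distributions with separated supports can be.

**Limitations:** We do not know whether the logarithm in (2) is necessary, and we have not tracked the dependence of the constants on $K$. As in Wongso et al. (2023), ID means the dimension of a subspace containing the features. The examples are worst cases, and we do not claim that training produces them.

# SUPPLEMENTARY MATERIAL

Appendix A proves Theorem 1 and its consequences, and Appendix B proves Theorem 2. They are independent, and each has its own local notation.

## A ON THE LOWER BOUND

### A.1 Test Functions

Assume $X\in\mathbb R^K$ and $|X|\le1$. Put $\delta=\gamma/5$ and $L=\ln(1/\delta)>1$. Let $\mathbb B$ be the closed ball of radius $2$ about the origin. A *weight* is a bounded Borel function $a\ge0$ vanishing outside $\mathbb B$. Let $s(x)=1$ if $\operatorname{dist}(x,\mathcal C_1)<\gamma/2$, and $s(x)=-1$ otherwise.

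Let $\mathcal H=\mathbb S^{K-1}\times[-3,3]$. We use $H=(\theta,t)\in\mathcal H$ also to denote the hyperplane $\{\theta\cdot x=t\}$. Its *slab* is

$$\Sigma_H=\{x\in\mathbb B:|\theta\cdot x-t|\le3\delta\}.$$

Fix a smooth radial probability density $\eta$ supported in the unit ball. Write $\widehat\eta(\xi)=\upsilon(|\xi|)$, where $\upsilon$ is an even Schwartz function. Fourier inversion in polar coordinates gives

$$\eta(x)=\int\psi(\theta\cdot x)\,d\sigma(\theta),\qquad \widehat\psi(r)=c\,|r|^{K-1}\upsilon(r),$$

with $c$ depending on $K$. The function $\widehat\psi$ is integrable and its $K$-th distributional derivative is a finite measure. Hence $|\psi(t)|\lesssim(1+|t|)^{-K}$.

For bounded $\phi$ supported in $\mathbb B$, define

$$G\phi(\theta,t)=\delta^{-K}\int\psi\Big(\frac{t-\theta\cdot x}{\delta}\Big)\phi(x)\,dx.$$

If $Z$ has density $\eta$, then

$$\int G\phi(\theta,\theta\cdot x)\,d\sigma(\theta)=\mathbb E\,\phi(x+\delta Z).\tag{4}$$

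The Fourier transform of $G\phi$ in $t$ is $c|r|^{K-1}\upsilon(\delta r)\widehat\phi(r\theta)$. By Plancherel's theorem, polar coordinates and the decay of $\upsilon$, every Borel set $\Omega\subset\mathbb S^{K-1}$ satisfies

$$\delta^{K-1}\int_\Omega\int_{\mathbb R}(G\phi)^2\,dt\,d\sigma\ \lesssim\int_{\xi/|\xi|\in\Omega\cup(-\Omega)}\frac{|\widehat\phi(\xi)|^2}{(1+\delta^2|\xi|^2)^K}\,d\xi.\tag{5}$$

To a weight $a$ we associate a measure $\nu_a$ on $\mathcal H$, and to a finite measure $\nu$ on $\mathcal H$ a weight $b_\nu$:

$$d\nu_a=\delta^{K-1}\big(G(sa)\big)^2\,d\sigma\,dt,\qquad b_\nu(x)=\frac1\delta\int\mathbf 1_{\Sigma_H}(x)\,d\nu(H).$$

Note that $\|b_\nu\|_\infty\le\nu(\mathcal H)/\delta$.

Finally, let $Z_1,Z_2$ have density $\eta$, independently of each other and of $(X,Y)$. Put $X_1=X+\delta Z_1$ and $X_2=X_1+\delta Z_2$, so that $X_2\in\mathbb B$.

**Lemma 1.** *There is $C_1=C_1(K)$ such that every weight $a$ satisfies*

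$$\big(\mathbb E\,a(X_2)-2\epsilon\|a\|_\infty\big)_+^2\le C_1\,\delta^{1-K}\,\Delta(X;Y)\ \mathbb E\,b_{\nu_a}(X_2).$$

*Proof.* Since $|X_2-X|\le2\delta<\gamma/2$, we have $s(X_2)=S$ whenever $X\in\mathcal C_Y$. This event has probability at least $1-\epsilon$. With $g=G(sa)$, equation (4) gives

$$\mathbb E\,a(X_2)-2\epsilon\|a\|_\infty\le\mathbb E[S\,s(X_2)a(X_2)]=\int\mathbb E[S\,g(\theta,\theta\cdot X_1)]\,d\sigma.$$

As $Z_1$ is independent of $(X,Y)$, we may replace $S$ on the right by $\mathbb E[S\mid\theta\cdot X]$. By Cauchy–Schwarz, the square of the right side is at most

$$\Delta(X;Y)\int\mathbb E\,g(\theta,\theta\cdot X_1)^2\,d\sigma.$$

Given $X$, the variable $\theta\cdot X_1$ has density $O(1/\delta)$, supported on $\{t:|t-\theta\cdot X|\le\delta\}$. For each such $t$ we have $X_2\in\Sigma_{(\theta,t)}$. The last integral is therefore $\lesssim\delta^{1-K}\mathbb E\,b_{\nu_a}(X_2)$. □

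### A.2 From Weights to Measures

The *cell* of radius $\tau$ about $(\theta_0,t_0)\in\mathcal H$ is $\{(\theta,t)\in\mathcal H:|\theta-\theta_0|\le\tau,\ |t-t_0|\le\tau\}$.

**Definition 3.** *For $q\in\{1,2\}$, a measure $\nu$ on $\mathcal H$ has type $(q;M,F)$ if $\nu(\mathcal H)\le M$ and every cell of radius $\tau\in[\delta,1]$ has measure at most $F\tau^q$.*

By covering, any set of diameter $O(\tau)$, with $\tau\ge\delta$, then has measure $O(F\tau^q)$.

For a weight $a$, put

$$P(a)=\sup_H\int_Ha^2,\qquad N(a)=\sup_{\rho>0}\ \sup_{D_\rho}\ \rho^{2-K}\int_{D_\rho}a.$$

Here $D_\rho$ ranges over $(K-1)$-dimensional discs of radius $\rho$, and both integrals use $(K-1)$-dimensional Lebesgue measure.

**Lemma 2.** *There is $C=C(K)$ such that, for every weight $a$, the measure $\nu_a$ has both type $(1;\,C\|a\|_2^2,\,CP(a))$ and type $(2;\,C\|a\|_2^2,\,CN(a)^2/\delta)$.*

*Proof.* The bound on total mass follows from (5). Let $R=\sup_H\int_Ha$. Since $a$ is supported in $\mathbb B$, we have $R^2\lesssim P(a)$ and $R\lesssim N(a)$.

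Fix a cell $Q$ of radius $\tau\in[\delta,1]$ about $(\theta_0,t_0)$. Write $sa=\phi_1+\phi_2$, where $\phi_1$ is the restriction to $\{|\theta_0\cdot x-t_0|\le6\tau\}$. It suffices to bound $E_i=\delta^{K-1}\int_Q(G\phi_i)^2\,d\sigma\,dt$ for $i=1,2$.

*The far part.* If $(\theta,t)\in Q$ and $\phi_2(x)\ne0$, then $|\theta\cdot x-t|\ge\frac12|\theta_0\cdot x-t_0|$. The decay of $\psi$ gives, on $Q$,

$$|G\phi_2|\lesssim R\int_{6\tau}^\infty r^{-K}dr\lesssim R\tau^{1-K}.$$

Since $\int_Qd\sigma\,dt\lesssim\tau^K$, we obtain $E_2\lesssim R^2\tau(\delta/\tau)^{K-1}\le R^2\tau$. This is enough for both claims, because $\tau\le\tau^2/\delta$.

*The near part.* By (5), $E_1\lesssim\|\phi_1\|_2^2\le12\tau P(a)$. This proves the first claim.

For the second, put $\rho=\delta/\tau$, and let $\xi'$ be the component of $\xi$ orthogonal to $\theta_0$. If $\xi/|\xi|$ is within $\tau$ of $\pm\theta_0$, then $\rho|\xi'|\le\delta|\xi|$. Thus (5) gives

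$$E_1\lesssim\int(1+\rho^2|\xi'|^2)^{-K}|\widehat\phi_1(\xi)|^2\,d\xi.$$

All derivatives of $(1+|\xi'|^2)^{-K}$ are integrable on $\mathbb R^{K-1}$, so its inverse Fourier transform is $O((1+|\cdot|)^{-K})$. Writing $H_t=\{\theta_0\cdot x=t\}$, we get

$$E_1\lesssim\int_{|t-t_0|\le6\tau}\int_{H_t}a(x)\int_{H_t}\frac{\rho^{1-K}a(x')}{(1+|x-x'|/\rho)^K}\,dx'\,dx\,dt.$$

Summing over discs of radius $2^k\rho$ about $x$ bounds the innermost integral by a constant times

$$\sum_{k\ge0}\rho^{1-K}2^{-kK}(2^k\rho)^{K-2}N(a)\lesssim N(a)/\rho.$$

Hence $E_1\lesssim\tau RN(a)/\rho\lesssim N(a)^2\tau^2/\delta$. □

### A.3 From Measures to Weights

**Lemma 3.**

*(i) If $\nu$ has type $(1;M,F)$, then $\|b_\nu\|_2^2\lesssim LMF$ and $N(b_\nu)\lesssim LF$.*

*(ii) If $\nu$ has type $(2;M,F)$, then $\|b_\nu\|_2^2\lesssim M^{3/2}F^{1/2}$ and $P(b_\nu)\lesssim LMF$.*

*Proof.* For $H=(\theta,t)$ and $H_0=(\theta_0,t_0)$, let $\alpha(H,H_0)=\delta+\sin\angle(\theta,\theta_0)$. Define

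$$U=\sup_{H_0\in\mathcal H}\int_{\{H:\ \Sigma_H\cap\Sigma_{H_0}\ne\emptyset\}}\frac{d\nu(H)}{\alpha(H,H_0)}.$$

If the two slabs meet and $\alpha(H,H_0)\le\tau$, then $(\theta,t)$ is within $O(\tau)$ of $\pm(\theta_0,t_0)$. Summing over the $O(L)$ scales $\tau=2^k\delta\le4$, $k\ge0$, we obtain

$$U\lesssim\sum_\tau\frac{\min\{M,F\tau^q\}}\tau\lesssim\begin{cases}LF,&q=1,\\ \sqrt{MF},&q=2.\end{cases}$$

*Pairwise intersections.* Write $\alpha=\alpha(H,H_0)$. The slab $\Sigma_H$ meets any hyperplane parallel to $H_0$ within a strip of width

$$\min\{4,\ 6\delta/\sin\angle(\theta,\theta_0)\}\lesssim\delta/\alpha.$$

So $\Sigma_H\cap\Sigma_{H_0}$ has volume $O(\delta^2/\alpha)$. Also, $\Sigma_H$ meets a disc $D_\rho\subset H_0$ in $(K-1)$-dimensional measure $O(\rho^{K-2}\delta/\alpha)$. Integrating against $\nu$ gives $\|b_\nu\|_2^2\lesssim MU$ and $N(b_\nu)\lesssim U$. This proves every claim except the one on $P(b_\nu)$.

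*Triple intersections.* Let $q=2$ and fix $H_0$. By symmetry,

$$\int_{H_0}b_\nu^2\le\frac2{\delta^2}\int\int_{\alpha(H',H_0)\le\alpha(H,H_0)}\operatorname{vol}_{K-1}(H_0\cap\Sigma_H\cap\Sigma_{H'})\,d\nu(H')\,d\nu(H).\tag{6}$$

Fix $H$ such that $H_0\cap\Sigma_H$ contains a point $x_0$, and let $\alpha=\alpha(H,H_0)$. Choose a unit vector $e\perp\theta_0$ with $\theta\in\Pi:=\operatorname{span}(\theta_0,e)$. Each $x\in H_0\cap\Sigma_H$ has the form

$$x=x_0+re+w,\qquad |r|\lesssim\delta/\alpha,\quad w\perp\Pi,\quad|w|\le4.$$

For $H'=(\theta',t')$ in the inner integral, let $\theta'_\perp$ be the component of $\theta'$ orthogonal to $\Pi$, and put $\beta=\delta+|\theta'_\perp|$. The restriction in (6) gives $|\theta'\cdot e|\le\alpha$ and $\beta\le\alpha$. If $x$ also lies in $\Sigma_{H'}$, it follows that

$$|\theta'_\perp\cdot w+\theta'\cdot x_0-t'|\lesssim\delta.$$

The triple intersection therefore has measure $O\big(\delta^2/(\alpha\beta)\big)$, and it is empty unless $|t'-\theta'\cdot x_0|\lesssim\beta$. This includes the case $K=2$, where $w=0$ and $\beta=\delta$.

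Now let $\delta\le\tau\le2\alpha$. The $H'$ that contribute and have $\beta\le\tau$ lie within $O(\tau)$ of

$$\{(\vartheta,\vartheta\cdot x_0):\vartheta\in\mathbb S^{K-1}\cap\Pi,\ |\vartheta\cdot e|\le\alpha\}.$$

This set is a union of two arcs of length $O(\alpha)$. These $H'$ are thus covered by $O(\alpha/\tau)$ sets of diameter $O(\tau)$, and have total $\nu$-measure $O(F\alpha\tau)$. Summing over dyadic ranges of $\beta$ bounds the inner integral in (6) by a constant times

$$\sum_\tau F\alpha\tau\cdot\frac{\delta^2}{\alpha\tau}\lesssim LF\delta^2.$$

Integrating over $H$ gives $P(b_\nu)\lesssim LMF$. □

### A.4 Proof of Theorem 1

Let $a_0=4\cdot\mathbf 1_{\mathbb B}$ and write $\Gamma\nu=\nu_{b_\nu}$. By Lemmas 2 and 3, there is $C_2=C_2(K)$ such that $\nu_{a_0}$ has type $(1;C_2,C_2)$ and

$$\begin{aligned}\nu\text{ has type }(1;M,F)&\ \Longrightarrow\ \frac{\Gamma\nu}{C_2L^2}\text{ has type }(2;\,MF,\,F^2/\delta),\\ \nu\text{ has type }(2;M,F)&\ \Longrightarrow\ \frac{\Gamma\nu}{C_2L^2}\text{ has type }(1;\,M^{3/2}F^{1/2},\,MF).\end{aligned}\tag{7}$$

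Put $\kappa=\min\{\delta^{1/7}/(2L),\ \delta/\epsilon\}$, with $\delta/0=\infty$. Suppose, for a contradiction, that

$$C_1\delta^{1-K}\Delta(X;Y)\le\kappa/C_2.\tag{8}$$

Define $\mu_j=(\kappa/C_2)\,\nu_{a_j}$ and $a_{j+1}=b_{\mu_j}$ for $j\ge0$. Lemma 1 and (8) give

$$\mathbb E\,a_{j+1}(X_2)\ge\big(\mathbb E\,a_j(X_2)-2\epsilon\|a_j\|_\infty\big)_+^2.\tag{9}$$

*The weights tend to zero.* Put $\lambda=\kappa L^2$. Since $\Gamma$ is homogeneous of degree two,

$$\lambda\mu_{j+1}=\frac{\Gamma(\lambda\mu_j)}{C_2L^2}.$$

By (7), $\lambda\mu_{2k}$ has type $(1;M_k,F_k)$ and $\lambda\mu_{2k+1}$ has type $(2;M_kF_k,F_k^2/\delta)$, where $M_0=F_0=(\kappa L)^2$ and

$$M_{k+1}=M_k^{3/2}F_k^{5/2}\delta^{-1/2},\qquad F_{k+1}=M_kF_k^3/\delta.$$

In terms of $\Phi_k=M_kF_k^{5/2}/\delta$, this recursion gives

$$M_{k+1}=\Phi_k\sqrt{\delta M_k},\qquad F_{k+1}=\Phi_k\sqrt{F_k},\qquad\Phi_{k+1}=\Phi_k^4.$$

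Our choice of $\kappa$ makes $\Phi_0=(\kappa L)^7/\delta\le2^{-7}$. Hence $\Phi_k$ decreases to $0$, and $F_k\le1$ for all $k$. Moreover,

$$M_1/M_0=(\kappa L)^6\delta^{-1/2}\le\delta^{6/7-1/2}\le1.$$

By induction, $M_{k+1}\le\Phi_k\sqrt{\delta M_0}\le M_0$, and so $M_k\to0$. For $j\in\{2k+1,2k+2\}$ we conclude that

$$\|a_j\|_\infty\le\frac{M_k}{\lambda\delta}\le\frac\kappa\delta.$$

Thus $\|a_j\|_\infty\to0$, and $\epsilon\|a_j\|_\infty\le1$ for all $j\ge1$. The last inequality also holds for $j=0$, because $\epsilon\le1/4$.

*Their expectations do not.* We have $\mathbb E\,a_0(X_2)=4$. If $\mathbb E\,a_j(X_2)\ge4$, then (9) gives $\mathbb E\,a_{j+1}(X_2)\ge(4-2)^2=4$. This contradicts $\|a_j\|_\infty\to0$.

Therefore (8) fails. By (1),

$$SI(X;Y)\gtrsim\delta^{K-1}\kappa=\frac{\delta^K}{\max\{2L\delta^{6/7},\epsilon\}},$$

which implies (2). □

### A.5 Proof of Corollary 1.1 and Remark 2

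For the corollary, the sets $\{\widehat y\le-m\}$ and $\{\widehat y\ge m\}$ are at distance at least $2m/\Lambda$. Apply Theorem 1 to $T/R$.

For the remark, $X_2$ also has density at most $\rho$. Each slab has volume $O(\delta)$, so $\mathbb E\,b_{\nu_{a_0}}(X_2)\lesssim\rho\,\nu_{a_0}(\mathcal H)\lesssim\rho$. Lemma 1 with $a=a_0$ gives $\Delta(X;Y)\gtrsim\delta^{K-1}/\rho$. □

## B ON THE EXAMPLES

### B.1 A Subadditive Bound on SMI

Use coordinates $(x,z,y)\in\mathbb R\times\mathbb R^{K-2}\times\mathbb R$, omitting $z$ when $K=2$. For $p\in\mathbb R$ and $\xi=(t,c)\in\mathbb R\times\mathbb R^{K-2}$, define

$$\mathcal Rf(p,\xi)=\int f(x,z,px+c\cdot z+t)\,dx\,dz,\qquad D(f,w)=\int\frac{(\mathcal Rf)^2}{\mathcal Rw}\,dp\,d\xi,$$

where $w\ge0$ and $0/0=0$.

A bounded, compactly supported, nonzero $f$ with $\int f=0$ *induces* a pair with balanced labels: $X$ has density $|f|/\|f\|_1$, and $S=\operatorname{sign}f(X)$. The projection $y-px-c\cdot z$ has density $\mathcal R|f|/\|f\|_1$, and the conditional mean of $S$ given this projection is $\mathcal Rf/\mathcal R|f|$. For a uniform direction, $(p,c)$ has a multivariate Cauchy law, whose density is bounded. By (1),

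$$SI(X;Y)\lesssim D(f,|f|)/\|f\|_1.\tag{10}$$

We use two properties of $D$. First, it is nonincreasing in $w$, and Cauchy–Schwarz gives

$$D\Big(\sum_if_i,\sum_iw_i\Big)\le\sum_iD(f_i,w_i).\tag{11}$$

Second, let $f^*(x,z,y)=\lambda f(\lambda x+x_0,z,y+y_0)$ with $\lambda>0$, and define $w^*$ likewise. Then $\mathcal Rf^*(p,t,c)=\mathcal Rf(p/\lambda,\ t+y_0-px_0/\lambda,\ c)$, so

$$D(f^*,w^*)=\lambda D(f,w).\tag{12}$$

### B.2 One Fan and Its Hub

Let $e(k)$ be the binary digit sum of $k$. We use the classical Prouhet–Thue–Morse pattern

$$\pi=\sum_{k=0}^{2^K-1}(-1)^{e(k)}\,\mathbf 1_{[k2^{-K},\,(k+1/2)2^{-K}]}.$$

It is obtained from an indicator by $K$ finite differences, so it is orthogonal to all polynomials of degree below $K$. Its $K$-fold primitive is therefore supported in $[0,1]$.

Fix $\delta>0$. For an integer $n\ge1$, put $\omega=n\delta$ and

$$u_n(s)=\frac1\omega\sum_{i=n}^{2n-1}\pi(s/\delta-i).$$

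On $[\omega,2\omega]$, the function $|u_n|$ has period $2^{-K}\delta$ and equals $1/\omega$ on half of each period. It vanishes elsewhere. Consequently,

$$\int_{|s-s_0|\le r}|u_n(s)|\,ds\gtrsim\frac{\min\{r,\omega\}}\omega\qquad\text{if }u_n(s_0)\ne0\text{ and }r>0.\tag{13}$$

Also $u_n=\delta^KU_n^{(K)}$ for a function with $|U_n|\le\omega^{-1}\mathbf 1_{[\omega,2\omega]}$. For $0\le q\le2K$ we have $|\delta r|^{-q}\le1+|\delta r|^{-2K}$. Plancherel's theorem for $u_n$ and $U_n$ then gives

$$\int|\widehat u_n(r)|^2|r|^{-q}\,dr\lesssim\delta^q/\omega.\tag{14}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Let

$$A(x,z)=\chi(x-\tfrac32)\prod_i\chi(z_i/4),\qquad B_n(x,z)=n\,\chi\big(4n(x-\tfrac32)\big)\prod_i\chi(z_i).$$

The *fan* and its *hub* are

$$f_n(x,z,y)=A(x,z)\,u_n(y/x),\qquad h_n(x,z,y)=B_n(x,z)\,u_n(y/x).$$

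Both are supported in $1\le x\le2$ and have integral zero. They never have opposite signs, and $\|f_n\|_1\asymp1$.

**Lemma 4.** *With integrals taken in $dp\,d\xi$:*

*(a) $\int(\delta^2+|\xi|^2)(\mathcal Rf_n)^2\lesssim\delta^{K+1}/\omega$.*

*(b) $\int|\mathcal Rf_n|\lesssim\delta^{K-1}$, and $\int_{|\xi|>\rho}|\mathcal Rf_n|\lesssim\delta^K/\rho$ for every $\rho>0$.*

*(c) $D(h_n,|f_n|)\lesssim n\delta^{K-1}$.*

*Proof.* Let $E$ be $A$ or $B_n$, and put $g=E(x,z)u_n(y/x)$. Substitute $V=(1/x,z/x)\in\mathbb R^{K-1}$ and set $\widetilde E(V)=x^KE(x,z)$. Then

$$\mathcal Rg(p,\xi)=\int\widetilde E(V)\,u_n(p+\xi\cdot V)\,dV.\tag{15}$$

Its Fourier transform in $p$ is $\widehat u_n(r)\widehat{\widetilde E}(-r\xi)$. For $k\in\{0,1\}$, Plancherel's theorem and (14) give

$$\int|\xi|^{2k}(\mathcal Rg)^2\asymp\|\nabla^k\widetilde E\|_2^2\int\frac{|\widehat u_n(r)|^2}{|r|^{K-1+2k}}\,dr\lesssim\|\nabla^k\widetilde E\|_2^2\,\frac{\delta^{K-1+2k}}\omega.\tag{16}$$

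Taking $E=A$ proves (a).

For (b), (15) gives $\int|\mathcal Rf_n|\,dp\lesssim1$. Integrating by parts $K$ times in the direction $\xi/|\xi|$, using $u_n=\delta^KU_n^{(K)}$, also gives $\int|\mathcal Rf_n|\,dp\lesssim(\delta/|\xi|)^K$. Now integrate over $\xi\in\mathbb R^{K-1}$.

For (c), suppose $\xi\ne0$ and $\mathcal Rh_n(p,\xi)\ne0$. Then some $V_0\in\operatorname{supp}\widetilde B_n$ has $u_n(p+\xi\cdot V_0)\ne0$. Since $A=1$ on the $\frac18$-neighbourhood of $\operatorname{supp}B_n$, we have $\widetilde A\ge1$ on a ball about $V_0$ whose radius depends only on $K$. Integrate over an inscribed cube with one axis parallel to $\xi$. By (13),

$$\mathcal R|f_n|(p,\xi)\gtrsim\frac{\min\{|\xi|,\omega\}}{|\xi|\,\omega}\gtrsim\frac1{\omega+|\xi|^2/\omega}.$$

Finally, $\|\widetilde B_n\|_2^2\lesssim n$ and $\|\nabla\widetilde B_n\|_2^2\lesssim n^3$. Hence (16) gives

$$D(h_n,|f_n|)\lesssim n\delta^{K-1}+n^3\delta^{K+1}/\omega^2=2n\delta^{K-1}.\qquad\square$$

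### B.3 Hiding a Fan Behind the Next Hub

Let $n_*=10^6$. If $n\ge n_*$ and $n'=\lceil\sqrt n\rceil$, then $n'\le2\sqrt n$ and $n/n'\ge500$.

**Lemma 5.** *Let $n\ge n_*$, $n'=\lceil\sqrt n\rceil$ and $\omega'=n'\delta$. Put*

$$h^\sharp(x,z,y)=2h_{n'}\big(2x+\tfrac32,\ z,\ y+\tfrac94\omega'\big).$$

*For all $\alpha,\beta>0$,*

$$D\big(\alpha f_n,\ \alpha|f_n|+\beta|h^\sharp|\big)\lesssim\delta^{K-1}n^{-1/2}\Big(\frac{\alpha^2}\beta+\alpha\Big).$$

*Proof.* Choose $c_1=c_1(K)>0$ so that $|\xi|\le c_1\omega'$ implies both of the following:

- $|\xi\cdot V|\le\omega'/2$ for $V\in\operatorname{supp}\widetilde A$;
- $|t+c\cdot z|\le\omega'/50$ for $z\in[-\frac14,\frac14]^{K-2}$.

The integrand defining $D$ is at most $\alpha|\mathcal Rf_n|$. By Lemma 4(b), the region $|\xi|>c_1\omega'$ contributes $O(\alpha\delta^K/\omega')=O(\alpha\delta^{K-1}n^{-1/2})$.

Now suppose $|\xi|\le c_1\omega'$ and $\mathcal Rf_n(p,\xi)\ne0$. By (15), $p\in[\omega/2,3\omega]$. We claim that

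$$\mathcal R|h^\sharp|(p,\xi)\gtrsim1/\omega'.\tag{17}$$

Restrict the integral to $z\in[-\frac14,\frac14]^{K-2}$ and $|x|\le1/(100n')$. There the integrand equals $2n'|u_{n'}(s(x))|$, where

$$s(x)=\frac{px+c\cdot z+t+\frac94\omega'}{2x+\frac32}.$$

Since $\omega\le n'\omega'$, we have $|px|\le0.03\,\omega'$. The numerator thus lies in $[2.2\,\omega',2.3\,\omega']$ and the denominator in $[1.48,1.52]$. Hence $s(x)\in[\omega',2\omega']$. Using $\omega\ge500\,\omega'$, we also get

$$\frac{ds}{dx}=\frac{p-2s(x)}{2x+\frac32}\in[\omega/8,\ 3\omega].$$

For fixed $z$, the function $s$ therefore sweeps a subinterval of $[\omega',2\omega']$ of length $\ell\ge\omega/(400n')\ge\delta$. On at least a quarter of this interval, $|u_{n'}|=1/\omega'$. The integral in $x$ is at least

$$2n'\cdot\frac1{3\omega}\cdot\frac\ell{4\omega'}\gtrsim\frac1{\omega'}.$$

Integrating in $z$ proves (17). By (17) and Lemma 4(a), the region $|\xi|\le c_1\omega'$ contributes at most a constant times

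$$\frac{\alpha^2}\beta\,\omega'\,\frac{\delta^{K-1}}\omega\le\frac{2\alpha^2}\beta\,\delta^{K-1}n^{-1/2}.\qquad\square$$

### B.4 Proof of Theorem 2

Let $n_0\ge n_*$ be an integer and put $\delta=1/n_0$.

**The chain.** Define $n_{j+1}=\lceil\sqrt{n_j}\rceil$, stopping at the first index $J$ with $n_J<n_*$. Then $\omega_j:=n_j\delta\le500^{-j}$. For $0\le j\le J$, set

$$x_j=2^jx-\tfrac32,\qquad y_j=y+\tfrac94\sum_{i=1}^j\omega_i,\qquad\alpha_j=4^{-j}n_j^{1/7},\qquad\beta_j=4^{-j}n_j^{-3/7}.$$

Consecutive coordinates satisfy $x_{j+1}=2x_j+\frac32$ and $y_{j+1}=y_j+\frac94\omega_{j+1}$, as in Lemma 5. Define

$$f^{(j)}=\alpha_j2^jf_{n_j}(x_j,z,y_j),\qquad h^{(j)}=\beta_j2^jh_{n_j}(x_j,z,y_j),\qquad f=\sum_{j=0}^J\big(f^{(j)}+h^{(j)}\big).$$

Level $j$ is supported in $x\in2^{-j}[\frac52,\frac72]$, and these intervals are disjoint. Therefore $|f|=\sum_j(|f^{(j)}|+|h^{(j)}|)$. Also $\int f=0$, the support of $f$ lies in a ball of radius $O(1)$, and

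$$\|f\|_1\ge\alpha_0\|f_{n_0}\|_1\gtrsim\delta^{-1/7}.\tag{18}$$

**Its margin.** Distinct levels are at distance at least $2^{-J}\ge\omega_J\ge\delta$. Within level $j$, points of opposite sign have values of $y_j/x_j$ differing by at least $2^{-K-1}\delta$. This level lies in the convex set $\{1\le x_j\le2,\ \omega_j\le y_j/x_j\le2\omega_j\}$. On that set, the gradient of $y_j/x_j$ with respect to $(x,z,y)$ has norm at most $1+2^{j+1}\omega_j\le3$. The pair induced by $f$ thus has hard margin $\gtrsim\delta$.

**Its information.** By (11) and monotonicity,

$$\begin{aligned}\tfrac12D(f,|f|)=D(f,2|f|)\le{}&\sum_{j\le J}D\big(h^{(j)},|f^{(j)}|\big)+\sum_{j<J}D\big(f^{(j)},|f^{(j)}|+|h^{(j+1)}|\big)\\&+D\big(f^{(J)},|f^{(J)}|\big).\end{aligned}$$

We evaluate each term of index $j$ in the coordinates $(x_j,z,y_j)$, which by (12) contributes a factor $2^j$. Lemma 4(c) gives

$$D\big(h^{(j)},|f^{(j)}|\big)\lesssim2^j\,\frac{\beta_j^2}{\alpha_j}\,n_j\delta^{K-1}=2^{-j}\delta^{K-1}.$$

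Lemma 5 and $n_{j+1}\le2\sqrt{n_j}$ give

$$D\big(f^{(j)},|f^{(j)}|+|h^{(j+1)}|\big)\lesssim2^{-j}\delta^{K-1}n_j^{-1/2}\big(n_j^{2/7+3/14}+n_j^{1/7}\big)\lesssim2^{-j}\delta^{K-1}.$$

By Lemma 4(b) and $n_J<n_*$, the last term is $\lesssim2^J\alpha_J\delta^{K-1}\lesssim2^{-J}\delta^{K-1}$.

Summing, $D(f,|f|)\lesssim\delta^{K-1}$. Together with (10) and (18), this gives

$$SI(X;Y)\lesssim\delta^{K-6/7}.\tag{19}$$

**The soft-margin example.** Let $0<\epsilon\le1/4$. Following the fan-and-Cauchy construction of Zighem (2026), we use the single fan $f_{n_0}$, for which $\omega=1$.

With probability $1-\epsilon$, draw $(X,Y)$ from the pair induced by $f_{n_0}$. Otherwise, draw $Y$ uniformly and let $X=(0,0,\zeta)$, where $\zeta$ is independent of $Y$ and has density proportional to $\delta/(\delta^2+\zeta^2)$ on $[-1,1]$. Outside an $\epsilon$ fraction of each class, the margin is $\gtrsim\delta$.

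For every $(p,c)$, the second component adds $\gtrsim\epsilon\delta/(\delta^2+t^2)$ to the density of $y-px-c\cdot z$ at $t\in[-1,1]$. It adds nothing to the difference between the class densities. The argument for (10), followed by Lemma 4(a) and (b), gives

$$SI(X;Y)\lesssim\frac1{\epsilon\delta}\int(\delta^2+|\xi|^2)(\mathcal Rf_{n_0})^2+\int_{|\xi|>1}|\mathcal Rf_{n_0}|\ \lesssim\ \frac{\delta^K}\epsilon.\tag{20}$$

**Conclusion.** Dilate both examples into the unit ball. Their SMI is unchanged, and their margin is at least $c_0\delta$ for some $c_0=c_0(K)>0$.

If $\gamma\le c_0/n_*$, choose $n_0=\lfloor c_0/\gamma\rfloor$, so that $c_0\delta\ge\gamma$ and $\delta\asymp\gamma$. Use (19) when $\epsilon\le\gamma^{6/7}$ and (20) otherwise. In both cases the pair is $(K,\gamma,\epsilon)$-separated and satisfies (3).

If $\gamma>c_0/n_*$, let the classes be two points at distance $1$. Since $SI(X;Y)\le1$, (3) holds after increasing $C_K$. □
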